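# The Supporting Condition in Normed Spaces: Best Constants for the Nearest and the Farthest Points

Claude

*Autonomous unpublished manuscript*

We study sets that touch an enclosing ball. For convex compact sets in Euclidean space, Balashov and Biglov derived from this condition pointwise Lipschitz estimates for the nearest and the farthest points. We extend these estimates to arbitrary subsets of a strictly convex normed space and find the best constants valid for all radii. The constants are finite exactly when the norm satisfies one explicit inequality. In inner product spaces we obtain the exact estimate for nearest points of convex sets and halve the distance threshold for farthest points. In $L_q$, $1<q<\infty$, we prove Hölder estimates whose exponent is optimal in dimension at least three.

*Keywords:* Supporting condition, metric projection, farthest point, normed space, Birkhoff orthogonality.

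*Mathematics Subject Classification:* Primary: 41A65, 46B20; secondary: 49J52, 52A21.

## 1. Introduction and notation

Throughout, $X$ is a real strictly convex normed space with $\dim X\ge2$, and $\mathcal B_R(x)$ is the closed ball of radius $R$ about $x$. For $x\ne0$ put
$$J(x)=\{f\in X^*:\ \|f\|=1,\ f(x)=\|x\|\}.$$
The space is *smooth* if every $J(x)$ is a singleton. For $\mathcal M\subset X$ we write $\varrho_{\mathcal M}(x)$ for the distance from $x$ to $\mathcal M$. The sets of nearest and farthest points of $\mathcal M$ for $x$, possibly empty, are $P_{\mathcal M}x$ and $F_{\mathcal M}x$.

**Definition 1.1.** Let $a_0\in\mathcal M$, $\|p_0\|=1$ and $R>0$. The set $\mathcal M$ satisfies the *supporting condition*, written $\mathcal M\in sc(a_0,p_0,R)$, if $\mathcal M\subset\mathcal B_R(a_0-Rp_0)$.

In Euclidean space this is the condition of [2]. By the triangle inequality, $a_0$ is then a nearest point for $a_0+\varrho_0p_0$ when $\varrho_0\ge0$, and a farthest point for $a_0-r_0p_0$ when $r_0\ge R$. Our starting point is the following result.

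**Proposition 1.2.** ([5, Theorems 2.1 and 2.3]) *Let $\mathcal M\in sc(a_0,p_0,R)$ be a convex compact set in Euclidean $\mathbb R^n$.*

(1) *If $x_0=a_0+\varrho_0p_0$, $\varrho_0\ge r>0$, $\varrho=\varrho_{\mathcal M}(x)\ge r$ and $a\in P_{\mathcal M}x$, then*
$$\|a-a_0\|\le\frac{2R}{2R+r}\sqrt{\|x-x_0\|^2-(\varrho-\varrho_0)^2}.$$

(2) *If $x_0=a_0-r_0p_0$, $r_0\ge r>2R$, $a\in F_{\mathcal M}x$ and $\|x-a\|\ge r$, then*
$$\|a-a_0\|\le\frac{2R}{r-2R}\|x-x_0\|.$$

Related pointwise estimates appear in [4] and, for closed and possibly nonconvex subsets of a Hilbert space, in [3]. Sets that have a supporting ball in every direction are treated in [1, 6] for Hilbert spaces, and their farthest points in certain Banach spaces are studied in [7]. Without a supporting condition, Lipschitz and Hölder properties of metric projections in Banach spaces go back to [8, 10].

The proof of Proposition 1.2 depends on the inner product. We replace it by a function that measures chords of spheres. Fix a unit vector $u$. The function $t\mapsto\|x-tu\|$ is convex, tends to infinity, and is not constant on any interval. Hence it decreases strictly up to some point $m_u(x)$ and increases strictly after it. The set
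$$\{t\in\mathbb R:\ \|x-tu\|\le\|x\|\}$$
is a closed interval with one end at $0$. Denote the other end by $g_u(x)$, and put
$$Z_u=\{x:\ m_u(x)=0\}=\{x:\ g_u(x)=0\}.$$
By the Hahn–Banach theorem, a nonzero $x$ lies in $Z_u$ if and only if $f(u)=0$ for some $f\in J(x)$. The level sets of $g_u$ are bisectors, and $Z_u$ is the cone over a shadow boundary of the ball; for these objects see [11].

**Definition 1.3.** Let $K$ and $G$ be the least constants such that
$$|g_u(x)|\le K\varrho_{Z_u}(x)\qquad\text{for all }\|u\|=1,\ x\in X,$$
$$\|f-h\|\,\|x-y\|\le G\,(1-h(x))\qquad\text{for all }\|x\|=\|y\|=1,\ f\in J(x),\ h\in J(y).\tag{1}$$
A constant is $\infty$ if no finite value works. For finite $K$ put $K'=K/(K-1)$.

In an inner product space $g_u(x)=2(x,u)$ and $K=K'=G=2$. We prove the following.

- For any set with the supporting condition and *all* $x$, the two parts of Proposition 1.2 have analogues with Lipschitz constants $KR/(R+\varrho_0)$ and $GR/(r_0-R)$, the latter for $r_0>R$. For convex sets the first becomes $KR/(K'R+\varrho_0)$. Neither $K$ nor $G$ can be decreased for all radii simultaneously (Theorems 2.1 and 2.5).
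- In inner product spaces, Theorem 2.2 is the exact form of Proposition 1.2(1). Theorem 2.5 replaces $r-2R$ by $r_0-R$, which is optimal.
- The constants $K$ and $G$ are finite together. If $\dim X\ge3$, a uniform Lipschitz bound for segments at a single pair of radii already makes them finite (Theorem 2.7).
- In $L_q$ the estimates hold in Hölder form with exponent $\min\{2/q,q/2\}$, which is optimal in dimension at least three (Theorem 3.2).

We claim no novelty for the Hilbert space case of (2) below, which belongs to the setting of [3].

Strict convexity is necessary. If the unit sphere contains $[p_0-e,p_0+e]$ with $e\neq0$, then for small $\varepsilon>0$ the segment $[0,\varepsilon e]$ satisfies $sc(0,p_0,R)$. All its points are nearest to $\varrho_0p_0$ and farthest from $-r_0p_0$, so no estimate is possible.

**Lemma 1.4.** *Let $\|u\|=1$ and $\alpha>0$.*

(1) *For real $\lambda,t$ we have $m_u(\lambda x+tu)=\lambda m_u(x)+t$ and $g_u(\lambda x)=\lambda g_u(x)$. The numbers $m_u(x)$ and $g_u(x)$ have the same sign, and $|m_u(x)|\le|g_u(x)|\le2\|x\|$.*

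(2) *We have $\|x-\alpha u\|\le\|x\|$ if and only if $g_u(x)\ge\alpha$, and $\|x-\alpha u\|\ge\|x\|$ if and only if $g_u(x)\le\alpha$. The function $g_u$ is continuous.*

(3) *We have $K\ge2$. If $K<\infty$, then $K'|m_u|\le|g_u|\le K|m_u|$ and $m_u$ is $K$-Lipschitz.*

(4) *If $\mathcal M\in sc(0,p_0,R)$ and $\alpha u\in\mathcal M$, then $g_u(p_0)\le-\alpha/R$. If $g_u(c)=\alpha$, then $[0,\alpha u]\in sc(0,-c/\|c\|,\|c\|)$.*

**Proof.** Item (1) and the equivalences in (2) follow from the definitions. These equivalences and the oddness of $g_u$ show that the sets $\{g_u\ge t\}$ and $\{g_u\le t\}$ are closed for every $t\ne0$. So $g_u$ is continuous.

Since $g_u(u)=2$ and $0\in Z_u$, we have $K\ge2$. Write $x=z+su$ with $z\in Z_u$ and $s=m_u(x)$. By oddness we may assume $s>0$. Define $s^*>0$ by $\|z-s^*u\|=\|z+su\|$. Then
$$g_u(z+su)=s+s^*=-g_u(z-s^*u).$$
Hence $s+s^*\le Ks$ and $s+s^*\le Ks^*$, which gives $K's\le g_u(x)\le Ks$. Also, $y-m_u(y)u\in Z_u$ for every $y$, so
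$$|m_u(x)-m_u(y)|=|m_u(x-m_u(y)u)|\le|g_u(x-m_u(y)u)|\le K\|x-y\|.$$

For (4), apply (2) to the points $-Rp_0$ and $c$. □

## 2. Estimates for the nearest and the farthest points

**Theorem 2.1.** *Suppose that $K<\infty$. Let $\mathcal M\in sc(a_0,p_0,R)$, $\varrho_0\ge0$ and $x_0=a_0+\varrho_0p_0$. Then for all $x\in X$ and $a\in P_{\mathcal M}x$*
$$\|a-a_0\|\le\frac{KR}{R+\varrho_0}\|x-x_0\|.\tag{2}$$
*If $\mathcal M$ is convex, then*
$$\|a-a_0\|\le\frac{KR}{K'R+\varrho_0}\|x-x_0\|.\tag{3}$$
*Conversely, in any $X$, if (2) holds with a constant $C$ in place of $K$ for all segments $\mathcal M$ and all $R,\varrho_0$, then $K\le C$.*

**Proof.** We may assume that $a_0=0$ and $a=\alpha u$ with $\alpha>0$, $\|u\|=1$. Since $\|x-a\|\le\|x\|$, Lemma 1.4 gives
$$g_u(x)\ge\alpha,\qquad g_u(x_0)\le-\alpha\varrho_0/R.\tag{4}$$
By continuity the segment $[x_0,x]$ contains a point $z\in Z_u$. Therefore
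$$g_u(x)-g_u(x_0)\le K\|x-z\|+K\|z-x_0\|=K\|x-x_0\|,$$
and (2) follows. If $\mathcal M$ is convex, then $t=\alpha$ minimizes $\|x-tu\|$ on $[0,\alpha]$. Thus $m_u(x)\ge\alpha$ and $g_u(x)\ge K'\alpha$, which gives (3).

For the converse, let $g_u(x_0)=-\beta<0$, $z\in Z_u$ and $\tau>0$. Put $\alpha=\beta/\tau$ and $\varrho_0=\|x_0\|$. By Lemma 1.4(4) with $c=-x_0/\tau$, the segment $[0,\alpha u]$ satisfies $sc(0,x_0/\varrho_0,\varrho_0/\tau)$. Its nearest point to $z+\alpha u$ is $\alpha u$. Hence
$$\alpha(1+\tau)\le C\|z+\alpha u-x_0\|.$$
Letting $\tau\to\infty$, we get $\beta\le C\|z-x_0\|$. As $g_u$ is odd and $Z_u=-Z_u$, this proves $K\le C$. □

For $K=2$ the constant in (3) is $2R/(2R+\varrho_0)$. In inner product spaces the distance from $x$ to the set can also be taken into account exactly.

**Theorem 2.2.** *Let $X$ be an inner product space, and let $\mathcal M\in sc(a_0,p_0,R)$ be convex. Let $x_0=a_0+\varrho_0p_0$ with $\varrho_0\ge0$, and let $x\in X$, $a\in P_{\mathcal M}x$. Put $\varrho=\|x-a\|$ and $\alpha=\|a-a_0\|$. Then*
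$$\|x-x_0\|^2\ge\Big(1+\frac{\varrho_0}{2R}\Big)^2\alpha^2+\Big(\varrho-\varrho_0\sqrt{1-\frac{\alpha^2}{4R^2}}\Big)^2.\tag{5}$$
*For all $\alpha\in(0,2R]$ and $\varrho,\varrho_0\ge0$, equality is attained by a segment.*

**Proof.** For $\alpha=0$ this is the triangle inequality. Otherwise let $a_0=0$, $a=\alpha u$, and define $\theta\in(0,\pi/2]$ by $\sin\theta=\alpha/(2R)$. Write $x=a+\varrho p$ with $\|p\|=1$, taking $p=u$ if $\varrho=0$.

Convexity gives $(p,u)\ge0$, and the supporting condition gives $(p_0,u)\le-\sin\theta$. Splitting $p$ and $p_0$ along $u$ and $u^\perp$, we get $(p,p_0)\le\cos\theta$. Hence
$$\begin{aligned}\|x-x_0\|^2&=\alpha^2+2\alpha(u,\varrho p-\varrho_0p_0)+\varrho^2+\varrho_0^2-2\varrho\varrho_0(p,p_0)\\&\ge(\alpha+\varrho_0\sin\theta)^2+(\varrho-\varrho_0\cos\theta)^2,\end{aligned}$$
which is (5). For equality take a unit vector $v\perp u$ and
$$\mathcal M=[0,\alpha u],\qquad p_0=-u\sin\theta+v\cos\theta,\tag{6}$$
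with $x=\alpha u+\varrho v$. □

Subtracting $(\varrho-\varrho_0)^2$ from the right side of (5) leaves
$$\alpha^2\Big(1+\frac{\varrho_0}R\Big)+2\varrho\varrho_0(1-\cos\theta).$$
For $\varrho,\varrho_0\ge r>0$ and $\alpha>0$ this is strictly greater than $\alpha^2(1+\frac r{2R})^2$. So (5) strictly strengthens Proposition 1.2(1).

For farthest points we need the Lipschitz constant of $g_u$. Two lemmas identify it with $G$.

**Lemma 2.3.** *Suppose that $m_v$ is $L$-Lipschitz for every unit vector $v$. Let $x\ne0$, $f\in J(x)$, $w\in\ker f\setminus\{0\}$ and $h\in J(x+w)$. Then $h(w)>0$ and*
$$\|w\|\cdot\|h|_{\ker f}\|\le(1+L)\,h(w).$$

**Proof.** Since $f(w)=0$, strict convexity gives $\|x+w\|>\|x\|$. Hence $h(w)=\|x+w\|-h(x)>0$.

Let $z\in\ker f\cap\ker h$, and suppose that $z=tv$ with $t>0$, $\|v\|=1$. Both $x$ and $x+w$ lie in $Z_v$, so
$$t=|m_v(x+w-z)-m_v(x)|\le L\|w-z\|.$$
Thus $\|w\|\le(1+L)\|w-z\|$, and this also holds for $z=0$. For $e\in\ker f$ with $h(e)\ne0$, take $z=w-\frac{h(w)}{h(e)}e$. We obtain $\|w\|\,|h(e)|\le(1+L)h(w)\|e\|$. □

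**Lemma 2.4.** *We have*
$$K\le G=\sup_{\|u\|=1}\operatorname{Lip}(g_u)\le16K^3.$$
*If $G<\infty$, then $X$ is smooth. The equality $G=2$ holds only in inner product spaces.*

**Proof.** *Step 1: $G\le16K^3$.* Assume $K<\infty$. Take distinct unit vectors $x,y$ and $f\in J(x)$, $h\in J(y)$. The numbers $\Delta_f=1-f(y)$ and $\Delta_h=1-h(x)$ lie in $(0,2]$. We first show that
$$\Delta_f\le4K(K-1)\Delta_h.\tag{7}$$
This is an engulfing inequality of the kind known for sections of convex functions; compare [9].

Put $\eta=\Delta_f/(2K)\le1/2$ and $\ell(\theta)=y+\theta((1-\eta)x-y)$. Then $\|\ell(0)\|=1$ and $\|\ell(1)\|=1-\eta$. So the set where $\|\ell\|\le1$ is an interval $[0,\theta_1]$. From
$$1\ge f(\ell(\theta_1))=1-\Delta_f+\theta_1(\Delta_f-\eta)$$
we get $\theta_1\le2K/(2K-1)$. By Lemma 1.4(3), the minimizer $\theta_*>0$ of $\|\ell\|$ satisfies
$$\theta_*\le\frac{\theta_1}{K'}\le\frac{2K-2}{2K-1}.$$
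Moreover,
$$1-\eta\ge\|\ell(\theta_*)\|\ge h(\ell(\theta_*))\ge1-\theta_*(\eta+\Delta_h).$$
Hence $\eta\le(2K-2)\Delta_h$, which is (7).

If $f(y)\le0$, then $\Delta_f\ge1$. In this case (7) gives $\|f-h\|\|x-y\|\le4\le16K^3\Delta_h$.

Now let $\lambda=f(y)>0$ and $w=y-\lambda x$. Then $w\in\ker f\setminus\{0\}$ and $\|x-y\|\le\|w\|+1-\lambda\le2\|w\|$. By (7),
$$h(w)=1-\lambda h(x)\le\Delta_f+\Delta_h\le(2K-1)^2\Delta_h.$$
For $\mu\ge0$ we have $\|h-f\|\le\|h-\mu f\|+|1-\mu|\le2\|h-\mu f\|$. For $\mu<0$ we have $\|h-\mu f\|\ge1-\mu\lambda\ge1$. Consequently
$$\|h|_{\ker f}\|=\inf_\mu\|h-\mu f\|\ge\tfrac12\|h-f\|.$$
Lemma 2.3, applied at the point $\lambda x$ with $L=K$, now yields
$$\|f-h\|\|x-y\|\le4(1+K)(2K-1)^2\Delta_h\le16K^3\Delta_h.$$

*Step 2: if $G<\infty$, then $X$ is smooth.* Let $\|y\|=1$ and $v\notin\mathbb Ry$. For $t>0$ put $\varphi(t)=\|y+tv\|$ and $x_t=(y+tv)/\varphi(t)$, and choose $f_t\in J(x_t)$.

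The number $f_t(v)$ is a subgradient of $\varphi$ at $t$, so it tends to $\varphi'_+(0)$ as $t\to+0$. Thus $1-f_t(y)=1-\varphi(t)+tf_t(v)=o(t)$. On the other hand, $\|x_t-y\|\ge t\varrho_{\mathbb Ry}(v)/\varphi(t)$. By (1), $f_t\to h$ for every $h\in J(y)$. So $J(y)$ is a singleton.

*Step 3: if $X$ is smooth, then $G=\sup_u\operatorname{Lip}(g_u)$.* On finite-dimensional subspaces the norm is $C^1$ away from the origin. Let $\|x\|=1$, $g_u(x)\ne0$, $y=x-g_u(x)u$, $f\in J(x)$ and $h\in J(y)$. Then $\|y\|=1$ and
$$|h(u)|=\frac{1-h(x)}{\|x-y\|}>0.$$
Apply the implicit function theorem to the equation $\|x+sv-tu\|=\|x+sv\|$. It shows that the derivative of $g_u$ at $x$ in the direction $v$ is $(h-f)(v)/h(u)$. This functional of $v$ has norm
$$\frac{\|f-h\|\,\|x-y\|}{1-h(x)}.$$
Every pair of distinct unit vectors $x,y$ occurs here, with $u=(x-y)/\|x-y\|$. Hence $G\le\sup_u\operatorname{Lip}(g_u)$.

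Conversely, by homogeneity the derivative of $g_u$ has norm at most $G$ wherever $g_u\ne0$. Since $g_u$ is continuous, it is $G$-Lipschitz on every segment.

*Step 4.* Clearly $K\le\sup_u\operatorname{Lip}(g_u)$. If either this supremum or $G$ is finite, then $X$ is smooth by Steps 1 and 2, and Step 3 applies. Otherwise both are infinite, and so is $K$ by Step 1. This proves the displayed relations.

Finally, let $G=2$. Then
$$\Delta_f+\Delta_h=(f-h)(x-y)\le\|f-h\|\|x-y\|\le2\min\{\Delta_f,\Delta_h\},$$
so $f(y)=h(x)$. The form $(x,y)\mapsto\|x\|\,J(x)(y)$, set equal to zero for $x=0$, is therefore symmetric. It is linear in $y$, so it is an inner product generating the norm. □

**Theorem 2.5.** *Suppose that $G<\infty$. Let $\mathcal M\in sc(a_0,p_0,R)$, $r_0>R$ and $x_0=a_0-r_0p_0$. Then for all $x\in X$ and $a\in F_{\mathcal M}x$*
$$\|a-a_0\|\le\frac{GR}{r_0-R}\|x-x_0\|.\tag{8}$$
*Conversely, in any $X$, if (8) holds with a constant $C$ in place of $G$ for all segments $\mathcal M$ and all $r_0>R$, then $G\le C$.*

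**Proof.** Let $a_0=0$ and $a=\alpha u$ with $\alpha>0$. Now $\|x-a\|\ge\|x\|$, and Lemma 1.4 gives
$$g_u(x)\le\alpha,\qquad g_u(x_0)\ge\alpha r_0/R.\tag{9}$$
Since $g_u$ is $G$-Lipschitz, (8) follows.

For the converse, suppose that $0<g_u(x)<g_u(x_0)$. Put $\alpha=g_u(x)$, $\tau=g_u(x_0)/\alpha$ and $r_0=\|x_0\|$. By Lemma 1.4(4) with $c=x_0/\tau$, the segment $[0,\alpha u]$ satisfies $sc(0,-x_0/r_0,r_0/\tau)$. Its end $\alpha u$ is a farthest point for $x$. Hence
$$g_u(x_0)-g_u(x)=\alpha(\tau-1)\le C\|x-x_0\|.$$
By oddness the same Lipschitz bound holds when both values are negative. By continuity along $[x,x_0]$, split if necessary at a zero of $g_u$, it holds for all pairs. Lemma 2.4 gives $G\le C$. □

In an inner product space (8) has the constant $2R/(r_0-R)$. It is attained for every $r_0>R$: take the segment (6) and $x=\frac\alpha2u-r_0v\cos\theta$. For $r_0=R$ this example has two farthest points for $x=x_0$. Thus the threshold $2R$ of Proposition 1.2(2) drops to $R$ and no further.

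We next show that, in dimension at least three, a very weak form of Proposition 1.2(1) already implies (1). The following lemma supplies the test sets.

**Lemma 2.6.** *Let $\tau>0$, $\|u\|=1$ and $d=m_u(y')-m_u(y)>0$. Then there are $\alpha\ge d/(1+\tau)$ and points $x_0\ne0$ and $x$ such that*
$$x-x_0=y'-y,\qquad x-\alpha u\in Z_u,\qquad\big|\,\|x_0\|-\varrho_{\mathbb Ru}(y)\big|\le d,$$
*and $[0,\alpha u]\in sc(0,x_0/\|x_0\|,\|x_0\|/\tau)$.*

**Proof.** Put $z=y-m_u(y)u$ and $z'=y'-m_u(y')u$. By continuity there is $s\in(0,d)$ with $-g_u(z-su)=\tau(d-s)$. Take
$$\alpha=d-s,\qquad x_0=z-su,\qquad x=z'+\alpha u.$$
Then $s\le|g_u(x_0)|=\tau\alpha$, so $d\le(1+\tau)\alpha$. The supporting condition follows from Lemma 1.4(4) with $c=-x_0/\tau$. The other assertions are immediate. □

**Theorem 2.7.** *The following three conditions are equivalent:*

(1) *the norm satisfies inequality (1) with a finite $G$;*

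(2) *estimate (2) holds for all sets and radii with some finite constant in place of $K$;*

(3) *estimate (8) holds for all sets and radii with some finite constant in place of $G$.*

*If $\dim X\ge3$, they are also equivalent to each of the following:*

(4) *there are $R,r,\Lambda>0$ such that $\|P_{\mathcal M}x-a_0\|\le\Lambda\|x-x_0\|$ whenever $\mathcal M\in sc(a_0,p_0,R)$ is a segment, $x_0=a_0+rp_0$ and $\varrho_{\mathcal M}(x)=r$;*

(5) *the metric projections onto all lines are Lipschitz with a common constant.*

**Proof.** The first three conditions are equivalent by Theorems 2.1 and 2.5 and Lemma 2.4. Condition (2) clearly implies (4).

*(4) implies (5).* Let $d=m_u(y')-m_u(y)>0$. Apply Lemma 2.6 with $\tau=r/R$, and put $\mathcal M=[0,\alpha u]$. Choose $\tilde z\in Z_u$ of norm $\|x_0\|$ that is a positive multiple of $x-\alpha u$; if $x=\alpha u$, choose any element of $Z_u$ with this norm. The point $\tilde x=\alpha u+\tilde z$ has nearest point $\alpha u$, and $\varrho_{\mathcal M}(\tilde x)=\|x_0\|=\varrho_{\mathcal M}(x_0)$. Also,
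$$\|\tilde x-x\|=|\varrho_{\mathcal M}(x_0)-\varrho_{\mathcal M}(x)|\le\|x-x_0\|.$$
After a homothety with ratio $r/\|x_0\|$, condition (4) gives $\alpha\le2\Lambda\|y'-y\|$. So every $m_u$ is Lipschitz with constant $2(1+\tau)\Lambda$.

*(5) implies (1).* Let $L$ be the common constant. We show that sections of balls are uniformly round. The idea follows the study of convex functions with round sections in [12].

Let $z\in Z_u\setminus\{0\}$ and $s>0$, and define $s^*>0$ by $\|z-s^*u\|=\|z+su\|$. Choose $f\in J(z)$ with $f(u)=0$. As $\dim X\ge3$, there is a plane $E\subset\ker f$ containing $u$. The set
$$Q=\{w\in E:\ \|z+w\|\le\|z+su\|\}$$
is a compact convex neighborhood of $0$ in $E$. Its Minkowski functional $N$ satisfies $N(u)=1/s$ and $N(-u)=1/s^*$.

Take $w\in\partial Q$ and $h\in J(z+w)$. Then $h\le h(w)$ on $Q$, and $h(w)>0$ by Lemma 2.3. So $h|_E/h(w)$ is a subgradient of $N$ at every positive multiple of $w$. By Lemma 2.3 its norm is at most $(1+L)/\|w\|$. Thus at every nonzero $w\in E$ the function $N$ has a subgradient of norm at most $(1+L)N(w)/\|w\|$.

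Choose a unit vector $v\in E$ at distance $1$ from $\mathbb Ru$. The path $[u,v]\cup[v,-u]$ has length at most $4$. On this path
$$\|\pm(1-t)u+tv\|\ge\max\{t,1-2t\}\ge1/3.$$
Integrating the derivative of $\log N$ along the path, we get $s^*\le e^{12(1+L)}s$. This also holds for $z=0$, where $s^*=s$. Therefore
$$|g_u(x)|\le\big(1+e^{12(1+L)}\big)|m_u(x)|\le\big(1+e^{12(1+L)}\big)L\,\varrho_{Z_u}(x).$$
So $K<\infty$, and Lemma 2.4 finishes the proof. □

In infinite dimension these conditions are restrictive. Under (5), the metric projection onto each finite-dimensional subspace is $L$-Lipschitz, as one sees by considering the line through two projections. In a Banach space, such a retraction can be replaced by a linear projection of norm at most $L$ [13]. A Banach space whose finite-dimensional subspaces are uniformly complemented is isomorphic to a Hilbert space [14]. Outside this class a uniform Lipschitz estimate is therefore impossible, and we turn to Hölder estimates below.

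## 3. Some concrete spaces

**Example 3.1.** Suppose that $\|f-h\|\le A\|x-y\|$ and $1-h(x)\ge c\|x-y\|^2$ for all $x,y,f,h$ as in (1). Then $K\le G\le A/c$. In particular, Theorems 2.1 and 2.5 apply to every norm on $\mathbb R^n$ whose unit sphere is $C^2$ with positive Gaussian curvature.

In the next theorem, $C_q$ and the constants implied by $\asymp$ depend only on $q$. The exponent $\gamma$ is the one known for projections onto subspaces of $L_q$ [8]. The theorem adds the gain from the supporting ball and covers nonconvex sets and farthest points.

**Theorem 3.2.** *Let $X=L_q(\mu)$ with $1<q<\infty$, and put $\gamma=\min\{2/q,q/2\}$. Let $\mathcal M\in sc(a_0,p_0,R)$ be an arbitrary set, and let $x\in X$.*

(1) *If $x_0=a_0+\varrho_0p_0$, $\varrho_0\ge0$ and $a\in P_{\mathcal M}x$, then*
$$\|a-a_0\|\le C_qR\Big(\frac{\|x-x_0\|}{R+\varrho_0}\Big)^\gamma.$$

(2) *If $x_0=a_0-r_0p_0$, $r_0>R$ and $a\in F_{\mathcal M}x$, then*
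$$\|a-a_0\|\le C_q\frac{Rr_0}{r_0-R}\Big(\frac{\|x-x_0\|}{r_0}\Big)^\gamma.$$

*If $\dim X\ge3$, then for any fixed $R$, $\varrho_0>0$ and $r_0>R$, neither estimate holds with a larger exponent and a constant independent of the set. This remains true for segments.*

**Proof.** We first show that, for $\|u\|=1$,
$$|g_u(x)-g_u(y)|\le C_q\|x-y\|^\gamma(\|x\|+\|y\|)^{1-\gamma}.\tag{10}$$
Put $t=g_u(x)$, $t'=g_u(y)$, $d=t-t'$ and $v=x-y$, and assume $d\ne0$. Let $\psi(s)=|s|^{q-1}\operatorname{sign}s$, $A_\theta=x-\theta tu$ and $B_\theta=y-\theta t'u$. Then
$$\int_0^1\!\!\int\psi(A_\theta)u\,d\mu\,d\theta=0.$$
Indeed, for $t\ne0$ this integral equals $(\|x\|^q-\|x-tu\|^q)/(qt)$, and for $t=0$ its vanishing says that $x\in Z_u$. The same identity holds for $B_\theta$.

By homogeneity, and since $q-2>-1$, real numbers $b_0,b_1$ that are not both zero satisfy
$$\int_0^1\theta^k|(1-\theta)b_0+\theta b_1|^{q-2}d\theta\asymp(|b_0|+|b_1|)^{q-2},\qquad k=0,1.\tag{11}$$
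Consequently
$$\psi(A_\theta)-\psi(B_\theta)=w_\theta\,(v-\theta d\,u),\qquad w_\theta\asymp(|A_\theta|+|B_\theta|)^{q-2}.$$

Put $S=|x|+|y|+(|t|+|t'|)|u|$. Since $|v|\le S$ and $|d|\,|u|\le S$, we may integrate over $\{S>0\}$ only, and all integrals below are finite. The sum $|A_\theta|+|B_\theta|$ is at most $S$ and at least each of its terms. Apply (11), pointwise, to whichever of $A_\theta,B_\theta$ has the larger sum of absolute end values. This gives $\int_0^1\theta^kw_\theta\,d\theta\asymp S^{q-2}$ for $k=0,1$.

Subtracting the two identities, we obtain
$$|d|\int S^{q-2}u^2\,d\mu\le C_q\int S^{q-2}|u|\,|v|\,d\mu.$$
By the Cauchy–Schwarz inequality,
$$d^2\int S^{q-2}u^2\,d\mu\le C_q\int S^{q-2}v^2\,d\mu.\tag{12}$$
If $q\ge2$, the left side is at least $|d|^q$, and Hölder's inequality bounds the right side by $C_q\|S\|^{q-2}\|v\|^2$. If $q\le2$, Hölder's inequality bounds the left side from below by $d^2\|S\|^{q-2}$, and the right side is at most $C_q\|v\|^q$. Since $\|S\|\le3(\|x\|+\|y\|)$, we get (10) in both cases.

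Now let $a_0=0$ and $a=\alpha u$ with $\alpha>0$. Relations (4) and (9) do not require $K$ or $G$ to be finite. If $\|x-x_0\|\le R+\varrho_0$, then $\|x\|+\|x_0\|\le3(R+\varrho_0)$, and the first estimate follows from (4) and (10). Otherwise it follows from $\alpha\le2R$. The second estimate follows in the same way from (9), with $r_0$ in place of $R+\varrho_0$.

It remains to prove optimality. For $q=2$ it follows from the equality cases in Section 2, with $\alpha\to0$. For $q\ne2$ we work in $\ell_q^3$, which embeds isometrically in $X$. For small $\delta>0$ put
$$\eta=\delta^{q/2},\qquad\varepsilon=\frac{\delta^{q-1}}{(1+\eta)^{q-1}-(1-\eta)^{q-1}}\asymp\delta^{q/2-1},$$
$$u_0=(\varepsilon,-\varepsilon,1),\qquad z=(1,1,0),\qquad z'=(1-\eta,1+\eta,\delta),$$
and let $u=u_0/\|u_0\|$. Both $\psi(z)$ and $\psi(z')$ annihilate $u_0$, so $z,z'\in Z_u$. Moreover,
$$z'-z=\delta u_0+(\eta+\delta\varepsilon)(-1,1,0)=-\frac\eta\varepsilon u_0+\Big(\delta+\frac\eta\varepsilon\Big)(0,0,1).$$
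Use the first representation for $q>2$ and the second for $q<2$. In both cases $z'-z=tu+e$, where $\|e\|\to0$ and $|t|\asymp\|e\|^\gamma$ as $\delta\to0$. Replacing $u$ by $-u$ if necessary, we have $m_u(z)=0$ and $m_u(z+e)=|t|$.

For nearest points, apply Lemma 2.6 with $y=z$, $y'=z+e$ and $\tau=\varrho_0/R$. For farthest points, take $x=z$, $x_0=z+e$, $\tau=r_0/R$ and the segment $[0,\alpha u]$ with $\alpha=g_u(x_0)/\tau\ge|t|/\tau$. This segment satisfies the supporting condition by Lemma 1.4(4), and $\alpha u$ is its farthest point from $x$.

In both constructions $\|x-x_0\|=\|e\|$, $\alpha\ge|t|/(1+\tau)$ and $\|x_0\|\to\|z\|$. A homothety produces the prescribed radii. So no exponent larger than $\gamma$ is possible. □

**Example 3.3.** Let $\dim X=2$. Then $Z_u$ is a line, so $m_u$ is linear, with norm at most $2$ by Lemma 1.4(1). Conditions (4) and (5) of Theorem 2.7 therefore hold in every strictly convex plane. If the plane is not smooth, then $G=\infty$ by Lemma 2.4. The restriction $\dim X\ge3$ in Theorem 2.7 is thus necessary.

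**Example 3.4.** Taking $y=x-m_u(x)u$ in (12), we get $|g_u|\le C_q|m_u|$ in every $L_q$. Together with Example 3.3 this gives $K<\infty$ for $\ell_q^2$. Hence the Lipschitz estimates (2), (3) and (8) hold in $\ell_q^2$ for all $1<q<\infty$. By Theorem 3.2 they hold in $\ell_q^n$, $n\ge3$, only for $q=2$.
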